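# A SHORT PROOF OF THE CONDITIONAL STABILITY OF LOCKING IN AN ARNOLDI ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Lehoucq and Sorensen that locking converged Ritz vectors is backward stable when the computed eigenvectors are well conditioned. The error in the QR factorization of the locked vectors is written as a change of basis near the identity, so that its contribution to the backward error is governed by one commutator. No perturbation theory for the QR factorization, left eigenvectors, or first-order expansions are needed. Under the original model of rounding errors, the original bound is obtained with the same constants, an explicit second-order term, and a weaker smallness condition. An example shows that the bound is attained to first order.

**Key words.** Arnoldi method, deflation, locking, backward error, multiplicative perturbation

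**AMS subject classifications.** 65F15, 65G50

## 1. Introduction.

The implicitly restarted Arnoldi iteration [7] approximates a few eigenvalues of a large matrix by those of a small Hessenberg matrix $H$. Some of these approximations converge before others. *Locking* separates the converged ones from the rest by an orthogonal similarity transformation, which is obtained from a QR factorization of the corresponding eigenvectors of $H$.

Neither the eigenvectors nor their factorization is computed exactly. The principal stability result of Lehoucq and Sorensen [6, Theorem 7.1] states that, under a condition on the eigenvectors, the transformation nevertheless deflates a nearby matrix exactly. Their proof compares the computed orthogonal factor with the exact one by means of Stewart's perturbation theorem [9]. It then expands the transformed matrix in left and right eigenvectors, drops terms of second order, and solves an implicit inequality for the backward error.

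This paper proves that theorem by writing down the nearby matrix. The proof

- uses no estimate beyond the triangle inequality and submultiplicativity,
- discards no terms,
- preserves all of the computed eigenvalues, whether locked or not.

The one device, that of rewriting an additive perturbation as a multiplicative one, is familiar from relative perturbation theory; see Eisenstat and Ipsen [3] and the survey [4]. Our contribution is its use for locking. The separate analysis of purging in [6] is not considered.

Locking and its error model are described in §2. The theorem is stated and proved in §3. The proof is compared with other approaches in §4, and §5 gives two examples concerning the constants.

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(M)=\|M\|\,\|M^{-1}\|$. The $i$th column of the identity is $e_i$. A matrix is *upper quasi-triangular* if it is block upper triangular with diagonal blocks of order one or two.

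## 2. Locking converged Ritz values.

Let $H\in\mathbf R^{m\times m}$. An eigensolver returns

$$X=\begin{bmatrix}X_1&X_2\end{bmatrix},\qquad D=\begin{bmatrix}D_1&0\\0&D_2\end{bmatrix},$$

where $X$ is nonsingular and $X_1\in\mathbf R^{m\times j}$, $1\le j\le m$, holds the vectors to be locked. In practice $D$ is block diagonal, with a block of order one for each real eigenvalue and a block of order two for each conjugate pair. We assume only that $D_1\in\mathbf R^{j\times j}$ is upper quasi-triangular. The error of the eigensolver is described by

$$(H+E)X=XD,\qquad \|E\|\le\epsilon_1\kappa(X)\|H\|. \tag{2.1}$$

Let $X_1=Q_1R_1$ be an exact QR factorization, with $Q_1^TQ_1=I_j$. The computed factorization is described by

$$\hat Q\begin{bmatrix}\hat R_1\\0\end{bmatrix}=X_1+\hat E,\qquad \|\hat E\|\le\epsilon_2\|X_1\|, \tag{2.2}$$

where $\hat Q=\begin{bmatrix}\hat Q_1&\hat Q_2\end{bmatrix}$ is orthogonal of order $m$ and $\hat R_1$ is upper triangular of order $j$. Locking replaces $H$ by $\hat Q^TH\hat Q$ and sets the $(2,1)$ block to zero.

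Equations (2.1) and (2.2) are the error model of [6, §7.1], where $\epsilon_1$ and $\epsilon_2$ are of the order of the unit roundoff. Put

$$\epsilon=\max(\epsilon_1,2\epsilon_2),\qquad \delta=\epsilon_2\kappa(R_1),\qquad \mu=\frac{\kappa(R_1)}{1-\delta}.$$

The quantities $\epsilon$ and $\mu$ are the same as in [6].

## 3. Error analysis.

### 3.1. The locking theorem.

The next result contains [6, Theorem 7.1].

**THEOREM 3.1.** *Let $X$ be nonsingular, let $D_1$ be upper quasi-triangular, and suppose that* (2.1) *and* (2.2) *hold with $\delta<1$. Then there is a matrix $C\in\mathbf R^{m\times m}$ for which*

$$\hat Q^T(H-C)\hat Q=\hat H=\begin{bmatrix}\hat H_{11}&\hat H_{12}\\0&\hat H_{22}\end{bmatrix}, \tag{3.1}$$

*where $\hat H_{11}=\hat R_1D_1\hat R_1^{-1}$ is upper quasi-triangular, $\hat H_{22}$ is similar to $D_2$, and*

$$\|C\|\le\epsilon\,(\kappa(X)+\mu)\,\|H\|+\epsilon^2\mu\,\kappa(X)\,\|H\|. \tag{3.2}$$

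Three remarks relate this statement to the original one. None is used in the proof.

1. In [6], $H$ is an unreduced Hessenberg matrix with distinct eigenvalues, and the last term of (3.2) is given as $O(\epsilon^2)$. Neither assumption on $H$ is needed here.

2. The smallness condition in [6] is $\theta\equiv\epsilon(\kappa(X)+\epsilon\nu)<1$, where $\nu=\mu(1+\epsilon\mu\kappa(R_1))$. It implies $\delta<1/2$. Indeed, $\nu>0$ whenever $\mu$ is defined: if $\delta>1$, then $\epsilon_2\mu<-1$ and both factors of $\nu$ are negative. Also $\kappa(R_1)\le\kappa(X)$, because $X_1$ consists of columns of $X$. Hence $2\delta\le\epsilon\kappa(X)\le\theta<1$. The same argument applies to the variant $\theta=\epsilon(\kappa(X)+\nu)$ that occurs in the proof in [6].

3. By (3.1), the block discarded in locking is $\hat Q_2^TH\hat Q_1=\hat Q_2^TC\hat Q_1$. It therefore obeys the bound (3.2) as well.

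*Proof.* Set

$$B=H+E=XDX^{-1},\qquad F=\hat ER_1^{-1}Q_1^T,\qquad S=I+F.$$

Then $SX_1=X_1+\hat E$ and $\|F\|\le\epsilon_2\|R_1\|\,\|R_1^{-1}\|=\delta$. Since $\|Sx\|\ge(1-\delta)\|x\|$ for all $x$, the matrix $S$ is nonsingular and $\|S^{-1}\|\le(1-\delta)^{-1}$. Define $C$ by

$$H-C=SBS^{-1}.$$

Then $\hat Q^T(H-C)\hat Q=TDT^{-1}$, where, by (2.2),

$$T\equiv\hat Q^TSX=\begin{bmatrix}\hat R_1&T_{12}\\0&T_{22}\end{bmatrix}.$$

This gives (3.1) with $\hat H_{11}=\hat R_1D_1\hat R_1^{-1}$ and $\hat H_{22}=T_{22}D_2T_{22}^{-1}$. The first of these is upper quasi-triangular because $\hat R_1$ is upper triangular.

Finally, $C=(BF-FB)S^{-1}-E$, so that

$$\|C\|\le\frac{2\delta}{1-\delta}\|B\|+\|E\|\le\epsilon\mu\,(1+\epsilon\kappa(X))\|H\|+\epsilon\kappa(X)\|H\|,$$

which is (3.2). $\square$

### 3.2. Symmetric matrices.

A remark following [6, Theorem 7.1] adds that, for symmetric $H$, the block $\hat H_{12}$ vanishes and $\hat H_{11}$ is diagonal. Example 2 in §5 shows that this form cannot always be reached within the bound (3.2), even to first order. It can be reached with a larger constant.

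**COROLLARY 3.2.** *In Theorem* 3.1, *suppose also that $H$ is symmetric and $D_1$ is diagonal. Then there is a symmetric matrix $C'$ with $\|C'\|\le\sqrt{2j}\,\|C\|$ such that $\hat Q^T(H-C')\hat Q$ is block diagonal with leading block $D_1$.*

*Proof.* Let $K=\hat Q^TC\hat Q$. Let $K'$ be the symmetric matrix that agrees with $K$ on and below the diagonal in the first $j$ columns, and whose trailing block of order $m-j$ is zero. The symmetric matrix $\hat Q^TH\hat Q-K'$ agrees with $\hat H$ on and below the diagonal in these columns. Since $\hat R_1D_1\hat R_1^{-1}$ is upper triangular with diagonal $D_1$, that symmetric matrix has the required form. Take $C'=\hat QK'\hat Q^T$ and note that

$$\|C'\|^2\le\|K'\|_F^2\le2\sum_{i=1}^j\|Ke_i\|^2\le2j\|C\|^2.\qquad\square$$

## 4. Other approaches.

Later work on deflation has largely simplified the algorithm itself. Sorensen [8] constructs a special orthogonal transformation for locking or purging a Ritz vector; an account is given in [1]. Stewart's Krylov–Schur method [10] drops the Hessenberg structure and deflates by reordering a Schur form. De Damas and Grigori [2] bound the backward error of deflation in a randomized version of that method.

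The closest alternative to our proof is the classical conversion of a residual into a backward error, as in Kahan, Parlett, and Jiang [5] and Stewart [10, 11]. We have not seen it written out for the present theorem. Since it is the simplest other proof that we know, we give it for comparison.

Let $\hat X_1=X_1+\hat E$. Its smallest singular value is at least $(1-\delta)/\|R_1^{-1}\|$, so it has full column rank and its pseudoinverse satisfies $\|\hat E\|\,\|\hat X_1^+\|\le\epsilon_2\mu$. The matrix

$$C_0=(H\hat X_1-\hat X_1D_1)\hat X_1^+=(B\hat E-\hat ED_1)\hat X_1^+-E\hat X_1\hat X_1^+$$

satisfies $(H-C_0)\hat X_1=\hat X_1D_1$. With (2.2), this gives a block triangular form with leading block $\hat R_1D_1\hat R_1^{-1}$. As $\hat X_1\hat X_1^+$ is an orthogonal projector,

$$\|C_0\|\le\epsilon_2\mu\,(\|B\|+\|D_1\|)+\|E\|.$$

It remains to bound $\|D_1\|$. The relation $BX_1=X_1D_1$ alone gives only $\|D_1\|\le\kappa(R_1)\|B\|$, which would square the condition number. To recover (3.2), one uses the fact that in [6] the matrix $D_1$ is block diagonal, with blocks of order two of the form $\left[\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right]$. It is therefore normal, so its norm equals its spectral radius, which is at most $\|B\|$.

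This argument is already much shorter than the one in [6]. The proof in §3.1 further removes the residual, the perturbed pseudoinverse, and the spectral argument. The matrix $D$ never enters an estimate there, so its normality is irrelevant.

The proof in §3.1 also yields more. Since $C_0\hat Q_2=0$, the residual construction leaves the trailing block equal to $\hat Q_2^TH\hat Q_2$, which is generally not similar to $D_2$. The two perturbations are related by $C_0=C\hat Q_1\hat Q_1^T$.

## 5. Examples.

In both examples $H$ is an unreduced Hessenberg matrix with distinct eigenvalues, and $X$ has columns of unit length. For small $\epsilon$, they thus satisfy the hypotheses of [6, Theorem 7.1] as well as those of Theorem 3.1.

### 5.1. Example 1.

The first-order term of (3.2) can be attained for any prescribed value of $\kappa(R_1)$. Fix $c\ge s>0$ with $c^2+s^2=1$, let $\epsilon_1=2\epsilon_2=\epsilon>0$ be small, and take $j=2$ and

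$$X=\begin{bmatrix}c&c&0\\s&-s&0\\0&0&1\end{bmatrix},\qquad D=\operatorname{diag}(1,\,1-\epsilon^2,\,-1).$$

The singular values of $X$ are $\sqrt2c\ge1\ge\sqrt2s$, and $\kappa(X)=\kappa(R_1)=c/s$. With $\eta=\epsilon\kappa(X)$, put

$$E=\eta\,e_3e_2^T,\qquad H=XDX^{-1}-E,\qquad \hat E=\delta\,e_3e_2^TX_1.$$

The matrix $H$ has the same eigenvalues as $D$, so $\|H\|\ge1$ and (2.1) holds. Also $\|\hat E\|=\sqrt2s\delta=\epsilon_2\|X_1\|$, so (2.2) holds for any QR factorization of $X_1+\hat E$.

The range of $X_1+\hat E$ is spanned by $e_1$ and $x=e_2+\delta e_3$, and it is orthogonal to $q=e_3-\delta e_2$. Every $C$ that produces the zero block in (3.1) therefore satisfies $q^TCx=q^THx$. Since $H=\operatorname{diag}(1,1,-1)-\eta e_3e_2^T+O(\epsilon^2)$,

$$\|C\|\ge\frac{|q^THx|}{1+\delta^2}=\eta+2\delta+O(\epsilon^2)=\epsilon(\kappa(X)+\mu)\|H\|+O(\epsilon^2).$$

### 5.2. Example 2.

This example shows the cost of tracking the orthogonal factor, and of requiring $\hat H_{11}$ to be diagonal. Let $m=j=3$, $X=Q_1=R_1=I$, and $D=\operatorname{diag}(1,-1,1)$. Put

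$$N=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad P=\begin{bmatrix}0&-1&0\\-1&0&1\\0&1&0\end{bmatrix},\qquad \hat E=\delta N,\qquad H=D+\sqrt2\,\delta P,$$

where $\delta>0$ is small. Since $\|P\|=\sqrt2$ and $\|H\|\ge1$, equations (2.1) and (2.2) hold with $\epsilon_2=\delta$ and $\epsilon_1=\epsilon=2\delta$. Choose $\hat R_1$ with positive diagonal. The factors of $I+\delta N$ are then smooth in $\delta$, and the derivative of $\hat Q$ at zero is skew-symmetric. Comparing strictly lower triangular parts gives

$$\hat Q=I+\delta(N-N^T)+O(\delta^2).$$

It follows that $\|\hat Q-Q_1\|=\sqrt2\,\delta+O(\delta^2)$. The intermediate estimate $\|\hat Q_1-Q_1\|\le\epsilon_2\mu+O(\epsilon^2)$ used in [6] thus does not hold in the spectral norm with that constant. Theorem 3.1 shows that the final bound of [6] is nevertheless correct.

Furthermore,

$$\hat Q^TH\hat Q=D+(2+\sqrt2)\,\delta P+O(\delta^2).$$

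For small $\delta$, the nearest diagonal matrix similar to $D$ is $D$ itself, at distance $(2+2\sqrt2)\delta+O(\delta^2)$. The right side of (3.2) is only $4\delta+O(\delta^2)$. Some increase of the constant in Corollary 3.2 is therefore necessary, although we do not claim that $\sqrt{2j}$ is the best factor.

## 6. Conclusions.

When $\epsilon_2\kappa(R_1)<1$, the computed QR factorization in (2.2) is an exact factorization of a basis for an invariant subspace of $S(H+E)S^{-1}$. The locking theorem of Lehoucq and Sorensen follows from this observation and a bound on one commutator. The resulting estimate has an explicit remainder, requires neither Hessenberg structure nor distinct eigenvalues, and can be attained to first order.

## REFERENCES

[1] Z. BAI, J. DEMMEL, J. DONGARRA, A. RUHE, AND H. VAN DER VORST, eds., *Templates for the Solution of Algebraic Eigenvalue Problems: A Practical Guide*, SIAM, Philadelphia, 2000.

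[2] J.-G. DE DAMAS AND L. GRIGORI, *Randomized Krylov–Schur eigensolver with deflation*, preprint, arXiv:2508.05400, 2025.

[3] S. C. EISENSTAT AND I. C. F. IPSEN, *Relative perturbation results for eigenvalues and eigenvectors of diagonalisable matrices*, BIT, 38 (1998), pp. 502–509.

[4] I. C. F. IPSEN, *Relative perturbation results for matrix eigenvalues and singular values*, Acta Numer., 7 (1998), pp. 151–201.

[5] W. KAHAN, B. N. PARLETT, AND E. JIANG, *Residual bounds on approximate eigensystems of nonnormal matrices*, SIAM J. Numer. Anal., 19 (1982), pp. 470–484.

[6] R. B. LEHOUCQ AND D. C. SORENSEN, *Deflation techniques for an implicitly restarted Arnoldi iteration*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 789–821.

[7] D. C. SORENSEN, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[8] D. C. SORENSEN, *Deflation for Implicitly Restarted Arnoldi Methods*, Tech. report TR98-12, Dept. of Computational and Applied Mathematics, Rice University, Houston, TX, 1998.

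[9] G. W. STEWART, *Perturbation bounds for the QR factorization of a matrix*, SIAM J. Numer. Anal., 14 (1977), pp. 509–518.

[10] G. W. STEWART, *A Krylov–Schur algorithm for large eigenproblems*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 601–614.

[11] G. W. STEWART, *Backward error bounds for approximate Krylov subspaces*, Linear Algebra Appl., 340 (2002), pp. 81–86.
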